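\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Constrained Restless Bandits with Strong Negative Correlation and State Dependent Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns restless bandits whose arms are hidden two-state Markov chains, seen through noisy feedback and only intermittently available. Let $\lambda=p_{00}-p_{10}$ be the correlation of an arm. Kaza, Meshram, Mehta and Merchant obtained threshold policies and indexability for $-1/3<\lambda<1/5$, with rewards equal to success probabilities and availability independent of the hidden state. We extend both results to $-3/4\le\lambda\le1$, for every discount factor, feedback channel and outage length distribution.

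We then let availability depend on the hidden state as well as on the action. On the same range of $\lambda$ the optimal action still switches at most once, but indexability can fail. It holds if and only if one explicit number, computed from two $2\times2$ matrices, is nonnegative. Finally, for every transition matrix, optimality of threshold policies at all subsidies implies indexability.
\end{abstract}

\section{Introduction}
A controller in a cyber-physical system often shares a few channels among many devices. It cannot see the condition of their links, and some devices are out of service at any given time. A sensor may need to recharge after it transmits, and a relay on a poor link may be more likely to drop out. Availability can therefore depend both on the decisions of the controller and on a state that it does not observe. We ask when such a system can be scheduled by an index rule.

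\subsection{Restless multi-armed bandits}
In a restless multi-armed bandit, a fixed number of independently evolving arms is played in each slot. Whittle \cite{Whittle} relaxed this constraint by paying a subsidy to every arm that is not played, which separates the problem into single armed problems. An arm is indexable if raising the subsidy never turns a passive state into an active one. Each state then has a critical subsidy, its index, and the arms with the largest indices are played. In a constrained restless bandit, only the available arms can be chosen.

\subsection{Related work}
Availability constraints for observed arms were studied in \cite{Dayanik}. The closest work to ours is that of Kaza, Meshram, Mehta and Merchant \cite{Kaza}, whose model we use. Their Theorems 1 and 2 state threshold optimality and indexability when
\begin{equation}\label{eq:old}
0<\lambda<\frac{b}{b+3c+1}\qquad\text{or}\qquad 0<-\lambda<\frac{b}{b+c+1}.
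\end{equation}
Here $b$ is the reward gap divided by the gap in success probabilities, and $c=\max\{1,b\}$. The bounds are $1/5$ and $1/3$ in their main case $b=1$, and are always below $1/4$ and $1/2$. Their argument needs availability probabilities that do not depend on the belief. Their Remark 3 leaves the dependent case open.

More is known for arms that are always available. Liu and Zhao \cite{LiuZhao} proved indexability when a play reveals the state. For noisy feedback, the results of Meshram, Manjunath and Gopalan \cite{MMG} give threshold policies for $-1/3\le\lambda\le1/5$, and indexability if also the discount factor $\beta$ is below $1/3$. For one-sided errors of probability $\epsilon$, Liu, Weber and Zhang \cite{LWZ} obtain threshold policies when $-1/(5-2\epsilon)\le\beta\lambda\le1/(3-\epsilon)$, and indexability if also $\beta\le1/2$. Ni\~no-Mora \cite{NM26} treats one-sided errors with $\lambda>0$. He verifies sufficient conditions for indexability analytically in several threshold regimes, and numerically in the remaining one.

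Several of our tools are borrowed. Convexity of the value function goes back to \cite{Astrom}, and nonexpansiveness in the projective metric to \cite{Birkhoff}. Fixing a threshold first and then finding the price that makes it optimal is the approach of \cite{NM20}. Dance and Silander \cite{Dance} compare the action words of threshold policies for deterministic monotone contractions, and Appendix~F makes a comparison of this kind for random maps. Lemma~\ref{lem:unique} was suggested by kneading theory \cite{Milnor}, although no result of that theory is used.

\subsection{Contributions}
We replace \eqref{eq:old} by the condition $\beta\lambda>-3/4$, for both threshold optimality and indexability (Corollary~\ref{cor:main}). To our knowledge, the negative range is new for general noisy feedback even when the arm is always available. The proof bounds the curvature of the value function, whereas \cite{Kaza,MMG,LWZ} bound its slope.

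For state dependent availability, we show under the same condition that the optimal action switches at most once (Theorem~\ref{thm:cross}). We give a necessary and sufficient condition for indexability (Theorem~\ref{thm:index}), and an example that violates it at arbitrarily weak correlation. Theorem~\ref{thm:index} also shows that threshold optimality implies indexability with no restriction on $\lambda$ or $\beta$. We do not claim that the constant $3/4$ is best possible.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:arm} contains the results, and Section~\ref{sec:conc} concludes. The lemmas are proved in the Appendix.

\section{Model Description and Preliminaries}\label{sec:model}
Since the relaxed problem separates, we consider one arm. Its hidden state is $0$ (bad) or $1$ (good) and evolves with transition matrix $P=(p_{ij})$. Put $\lambda=p_{00}-p_{10}=\det P$, and fix a stationary distribution $(q,1-q)$.

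Availability is observed. An available arm may be played (action $1$) or not (action $0$). A play in state $i$ earns $\eta_i$, where $\eta_0<\eta_1$. It also produces a signal from a finite alphabet, with an arbitrary law depending on $i$. Only signals and availability are observed. The belief $\pi$ is the conditional probability of state $0$, and the discount factor is $\beta\in(0,1)$.

\subsection{Availability models}
An available arm in state $i$ that receives action $a$ is available in the next slot with probability $\theta^a(i)$. An arm in state $i$ during the $k$th slot of an outage is available in the next slot with probability $\vartheta_k(i)$. Given the present, the signal, the next availability and the next state are independent. Both models of \cite{Kaza} are included.
\begin{enumerate}
\item \emph{Stochastic:} $\vartheta_k=\vartheta$ does not depend on $k$.
\item \emph{Semi-deterministic:} $\vartheta_k=0$ for $k<T_0$, and $\vartheta_{T_0}=1$.
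\end{enumerate}
During an outage, \cite{Kaza} either lets the belief evolve naturally or resets it to $q$. We cover both rules by using a transition matrix $P'$ in unavailable slots. Either $P'=P$, or both rows of $P'$ equal $(q,1-q)$.

We call availability \emph{state independent} if $\theta^a$ and $\vartheta_k$ do not depend on $i$. In that case our dynamic program is that of \cite{Kaza}. Otherwise availability carries information about the state. We condition on this information, which the belief recursion in \cite{Kaza} does not do.

\subsection{Problem formulation}
A subsidy $w\in\mathbb R$ is paid in every slot without a play, and we maximize the expected discounted reward. Subtracting $w$ in every slot does not change the optimal actions. We may therefore assume that a play in state $i$ earns $r_i$, where $r=\eta-w\one$, and that other slots earn nothing. It will be useful to allow arbitrary $r\in\mathbb R^2$.

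Decisions are needed only in available slots. After action $a$, each possible record of observations up to the next available slot defines a matrix
\begin{equation}\label{eq:M}
M=\big(\beta\diag(d_1)P\big)\big(\beta\diag(d_2)P'\big)\cdots\big(\beta\diag(d_\tau)P'\big).
\end{equation}
Here $\tau\ge1$ is the number of slots elapsed, and $d_t(i)$ is the likelihood in state $i$ of the observation in the $t$th slot. Let $\mathcal M_a$ be the countable family of these matrices, indexed by records. The matrix $\bar M_a=\sum_{M\in\mathcal M_a}M$ has row sums at most $\beta$, so $\det(I-\bar M_a)>0$. Define
\begin{equation}\label{eq:H}
H=(I-\bar M_0)(I-\bar M_1)^{-1},\qquad \nu=H\one .
\end{equation}
Thus $\nu_i$ is the discounted number of plays gained by playing now in state $i$ instead of waiting, if every later opportunity is used.

\section{Constrained restless single armed bandit}\label{sec:arm}
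\subsection{Value functions}
Extend a function $f$ on $[0,1]$ to nonnegative row vectors by $f(v_0,v_1)=(v_0+v_1)f(v_0/(v_0+v_1))$, with $f(0,0)=0$. Identify a column vector $r$ with the affine function $\pi r_0+(1-\pi)r_1$. Put
\[
K_af(v)=\sum_{M\in\mathcal M_a}f(vM).
\]
This operator is monotone, is a $\beta$-contraction in the supremum norm on $[0,1]$, and satisfies $K_ar=\bar M_ar$. The value $V=V_r$ of an available arm is the unique bounded solution of
\begin{equation}\label{eq:DP}
V=\max\{Q_0,Q_1\},\qquad Q_0=K_0V,\qquad Q_1=r+K_1V.
\end{equation}
The advantage of playing is $D=D_r=Q_1-Q_0$. We write $D^w$ when $r=\eta-w\one$.

\begin{lemma}\label{lem:basic}
The functions $V,Q_0,Q_1$ are convex and Lipschitz, and $V\ge0$. The maps $r\mapsto V_r$ and $r\mapsto D_r$ are positively homogeneous and continuous in the supremum norm.
\end{lemma}
See Appendix~A for the proof.

\subsection{Structural results}
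\begin{definition}
The optimal policy is of \emph{threshold type} if there is $\pi_T\in[0,1]$ with $D(\pi)>0$ for $\pi<\pi_T$ and $D(\pi)<0$ for $\pi>\pi_T$.
\end{definition}

We first introduce a measure of curvature that the belief updates contract. Put
\[
t(x)=\log\frac{x}{1-x},\qquad d(x,y)=|t(x)-t(y)|,\qquad \psi(x)=x^q(1-x)^{1-q}.
\]
For $x_2$ strictly between $x_1$ and $x_3$, let
\[
S_f(x_1,x_2,x_3)=\psi(x_2)\left(\frac{f(x_1)-f(x_2)}{|x_1-x_2|}+\frac{f(x_3)-f(x_2)}{|x_3-x_2|}\right).
\]
For convex $f$, this is nonnegative and does not decrease when the outer points move outwards. Given a scale $h\in(0,\infty]$, let $x^-<x<x^+$ be the points at $d$-distance $h$ from $x$. For $h=\infty$ they are $0$ and $1$. Define
\[
[f]_h=\sup_{0<x<1}S_f(x^-,x,x^+).
\]
For convex Lipschitz $f$ this is finite, and it vanishes only if $f$ is affine.

For a nonsingular $M\ge0$, let $\Gamma_M(\pi)$ be the belief obtained by normalizing $(\pi,1-\pi)M$. Put
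\[
\kappa_M=\sup_{v>0}\frac{|\det M|\,\psi(v)}{\psi(vM)},\qquad
\kappa=\max_{a}\sum_{M\in\mathcal M_a}\kappa_M .
\]
For singular $M$ we set $\kappa_M=0$. In that case $f(vM)$ is linear in $v$ for every $f$.

\begin{lemma}\label{lem:contract}
We have $\kappa\le\beta|\lambda|$. For nonsingular $M$, the map $\Gamma_M$ is strictly monotone and does not increase $d$. The function $f_M(v)=f(vM)$ satisfies
\begin{equation}\label{eq:transfer}
|S_{f_M}(x_1,x_2,x_3)|\le\kappa_M\,|S_f(\Gamma_Mx_1,\Gamma_Mx_2,\Gamma_Mx_3)|.
\end{equation}
Consequently, $[Q_a]_h\le\kappa[V]_h$ for both actions and all $h\in(0,\infty]$.
\end{lemma}
This is proved in Appendix~B. The scale $h=\infty$ already classifies the reward vectors.

\begin{lemma}\label{lem:circle}
The unit circle of reward vectors is partitioned into four arcs, in the following cyclic order.
\begin{enumerate}
\item The closed arc $\mathcal N=\{r\le0\}$, on which $D=r$.
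\item An open arc $\mathcal O_+$, on which $D(0)>0>D(1)$. It runs from $r=(-1,0)^\top$ to the point with $(Hr)_0=0<(Hr)_1$.
\item The closed arc $\mathcal A=\{Hr\ge0\}$, on which $D=Hr$.
\item An open arc $\mathcal O_-$, on which $D(0)<0<D(1)$. It begins at the point with $(Hr)_1=0<(Hr)_0$.
\end{enumerate}
The function $V_r$ is affine exactly on $\mathcal N\cup\mathcal A$.
\end{lemma}
Appendix~C contains the proof.

Taking the maximum of two convex functions can create curvature from nothing, as two crossing lines show. The next lemma says that the gain is limited when the functions meet twice, provided curvature is measured at the scale of the two meeting points.

\begin{lemma}\label{lem:max}
Let $F,G$ be convex and Lipschitz, and let $0<z_1<z_2<1$. Suppose $F=G$ at $z_1$ and $z_2$, $F\ge G$ on $[0,z_1]$, and $F\le G$ on $[z_2,1]$. Then, for $h=d(z_1,z_2)$,
\[
[\max\{F,G\}]_h\le C\max\{[F]_h,[G]_h\}
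\]
with $C=2$. If $1/3\le q\le2/3$, the inequality holds with $C=4/3$.
\end{lemma}
See Appendix~D.

Let $\{a,b\}=\{0,1\}$ and $z\in(0,1)$. We say that $r\ne0$ \emph{switches from $a$ to $b$ at $z$} if $V_r=Q_a$ on $[0,z]$ and $V_r=Q_b$ on $[z,1]$. The last two lemmas concern uniqueness and existence of such vectors. They are proved in Appendices E and F.

\begin{lemma}\label{lem:unique}
For any $P$, two reward vectors that switch from $a$ to $b$ at the same point are positive multiples of each other.
\end{lemma}

\begin{lemma}\label{lem:exist}
Let $\lambda\ge0$, $z\in(0,1)$ and $\{a,b\}=\{0,1\}$. There is $r$ such that $V_r$ is not affine, $Q_a>Q_b$ on $(0,z)$, and $Q_a<Q_b$ on $(z,1)$.
\end{lemma}

We can now prove the structural theorem. Availability may depend on both the state and the action.

\begin{theorem}\label{thm:cross}
Suppose that $\lambda\ge0$ or $\kappa<3/4$, as is the case whenever
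\[
\beta\,(p_{00}-p_{10})>-3/4 .
\]
Then $D_r$ has at most one zero in $[0,1]$, for every $r\neq0$.
\end{theorem}
\begin{IEEEproof}
Normalize $r$ to unit length. On $\mathcal N\cup\mathcal A$ the function $D$ is affine and nonzero. So let $r\in\mathcal O_+\cup\mathcal O_-$, where $V$ is not affine.

\emph{Case 1: $\lambda<0$ and $\kappa<3/4$.} Suppose the smallest and largest zeros of $D$ satisfy $z_1<z_2$. Since $D(0)D(1)<0$, Lemma~\ref{lem:max} applies to the two action values. With Lemma~\ref{lem:contract} it gives
\[
[V]_h\le C\kappa\,[V]_h .
\]
If $\kappa<1/2$, take $C=2$. Otherwise $|\lambda|>1/2$, so $p_{01}+p_{10}=1+|\lambda|>3/2$. Then both $q=p_{10}/(p_{01}+p_{10})$ and $1-q$ are below $2/3$, and we take $C=4/3$. In either case $C\kappa<1$. Hence $[V]_h=0$, a contradiction.

\emph{Case 2: $\lambda\ge0$.} For $z\in(0,1)$, let $r(z)$ be the unit vector given by Lemma~\ref{lem:exist} with $(a,b)=(1,0)$. It lies in $\mathcal O_+$. If $z_n\to z\in(0,1)$, every limit point of $r(z_n)$ switches from $1$ to $0$ at $z$, by Lemma~\ref{lem:basic}. Lemma~\ref{lem:unique} therefore shows that $r(\cdot)$ is continuous.

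Limit points of $r(z)$ as $z\to0$ have $D\le0$, so they lie in $\mathcal N$. Likewise, limit points as $z\to1$ lie in $\mathcal A$. Thus $r(\cdot)$ covers the whole arc $\mathcal O_+$, and $z$ is the only zero of $D_{r(z)}$. The choice $(a,b)=(0,1)$ deals with $\mathcal O_-$ in the same way.
\end{IEEEproof}

\begin{remark}
Under the reset rule, every matrix \eqref{eq:M} with $\tau>1$ is singular. The proof of Lemma~\ref{lem:contract} then gives $\kappa\le\beta|\lambda|\max_{a,i}\theta^a(i)$. If all $\theta^a(i)\le3/4$, Theorem~\ref{thm:cross} thus holds for every transition matrix.
\end{remark}

\subsection{Indexability}
\begin{definition}
The arm is \emph{indexable} if the set $\{\pi:D^w(\pi)\le0\}$ is nondecreasing in $w\in\mathbb R$. Whittle's index is then $W(\pi)=\inf\{w:D^w(\pi)\le0\}$.
\end{definition}

\begin{theorem}\label{thm:index}
Let $P$ be arbitrary. Suppose that $D^w$ has at most one zero for every $w$, as it does under the hypothesis of Theorem~\ref{thm:cross}. The following are equivalent.
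\begin{enumerate}
\item The optimal policy is of threshold type for every $w$.
\item The arm is indexable.
\item $\nu_1\ge0$, with $\nu$ as in \eqref{eq:H}.
\end{enumerate}
If $\nu_1\ge0$ and $\nu_0>0$, then $W$ is continuous and strictly decreasing, with
\[
W(0)=\eta_1,\qquad W(1)=(H\eta)_0/\nu_0,
\]
and $D^w(\pi)$ has the sign of $W(\pi)-w$. If $\nu_1\ge0\ge\nu_0$, then $W(1)=-\infty$.
\end{theorem}
\begin{IEEEproof}
As $w$ decreases, the direction of $r=\eta-w\one$ moves strictly monotonically along the open half circle $\{r_0<r_1\}$. It lies in $\mathcal N$ exactly for $w\ge\eta_1$. It then lies in $\mathcal O_+$ for $w$ in an interval $(w_*,\eta_1)$, where $w_*\ge-\infty$. After that it may enter $\mathcal A$, and then $\mathcal O_-$. For all $w$,
\[
(Hr)_0\,\nu_1-(Hr)_1\,\nu_0=(\eta_0-\eta_1)\det H<0,\qquad Hr=H\eta-w\nu .
\]
Hence some $w$ has $(Hr)_0=0<(Hr)_1$ if and only if $\nu_0>0$. So $w_*$ is finite exactly in this case, and then $w_*=(H\eta)_0/\nu_0$. Similarly, some $w$ has $(Hr)_1=0<(Hr)_0$ if and only if $\nu_1<0$. So the path enters $\mathcal O_-$ exactly when $\nu_1<0$.

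Let $\nu_1<0$. For all sufficiently negative $w$ we have $D^w(0)<0<D^w(1)$, while $D^w(0)>0$ for $w$ just below $\eta_1$. Thus 1) and 2) both fail.

Let $\nu_1\ge0$. For $w\in(w_*,\eta_1)$, the unique zero $\pi_T(w)\in(0,1)$ of $D^w$ is a threshold. It is continuous in $w$, by uniqueness and Lemma~\ref{lem:basic}. Different subsidies give nonproportional vectors $r$, so $\pi_T$ is injective by Lemma~\ref{lem:unique}. As $w\uparrow\eta_1$, $D^w$ tends uniformly to $(\eta_0-\eta_1)\pi$, so $\pi_T(w)\to0$. Therefore $\pi_T$ is strictly decreasing.

For $w\ge\eta_1$ we have $D^w=r\le0$, with equality only at $(w,\pi)=(\eta_1,0)$. If $w_*$ is finite, then for $w\le w_*$ we have $D^w=Hr\ge0$, with equality only at $(w,\pi)=(w_*,1)$. In that case $\pi_T(w)\to1$ as $w\downarrow w_*$. This proves 1) and 2). If $\nu_0>0$, it also shows that $W$ is the inverse of $\pi_T$, with the stated properties. If $\nu_0\le0$, then $D^w(1)<0$ for all $w$.
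\end{IEEEproof}

Statement 1) implies the hypothesis of Theorem~\ref{thm:index}. So threshold optimality at all subsidies implies indexability for every $P$. We now specialize to the setting of \cite{Kaza}.

\begin{corollary}\label{cor:main}
Suppose that availability is state independent, or that $\theta^0=\theta^1$. If $\beta\lambda>-3/4$, and in particular for every $\beta\in(0,1)$ if
\[
-3/4\le p_{00}-p_{10}\le1,
\]
then the optimal policy is of threshold type for every subsidy and the arm is indexable. Whittle's index is finite, continuous and strictly decreasing.
\end{corollary}
\begin{IEEEproof}
In the first case $\bar M_a\one=\beta_a\one$ for numbers $\beta_a\le\beta$, so $\nu=\frac{1-\beta_0}{1-\beta_1}\one>0$. In the second case, summing over signals gives $\bar M_0=\bar M_1$, so $\nu=\one$. Now apply Theorems \ref{thm:cross} and \ref{thm:index}.
\end{IEEEproof}

\begin{remark}
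The criterion $\nu_1\ge0$ can fail. Let all $p_{ij}=1/2$, and let an outage of $T_0$ slots occur exactly when the arm is played in state $1$. Then $\bar M_0=\beta P$ and $\bar M_1=\diag(\beta,\beta^{T_0+1})P$, which gives
\[
\nu_1=\frac{2-3\beta+\beta^{T_0+1}}{2-\beta-\beta^{T_0+1}}.
\]
This arm is indexable for every $\beta$ if $T_0\le2$. It is not indexable for $T_0=3$ and $\beta=0.9$, where the numerator is $-0.0439$. By continuity of $\nu$, the failure persists for all nearby $P$. Hence \eqref{eq:old} does not ensure indexability when availability depends on the state.
\end{remark}

\subsection{Computing Whittle's index}
No dynamic program is needed to test the criterion. With $\Theta_a=\diag(\theta^a)$ and $\Theta=\diag(\vartheta)$, summing \eqref{eq:M} gives
\[
\bar M_a=\beta\Theta_aP+\beta(I-\Theta_a)PR,\qquad
R=\begin{cases}\big(I-\beta(I-\Theta)P'\big)^{-1}\beta\Theta P' &\text{(stochastic)},\\ (\beta P')^{T_0}&\text{(semi-deterministic)}.\end{cases}
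\]
When Theorem~\ref{thm:index} applies with $\nu_1\ge0$ and $\nu_0>0$, the index $W(\pi)$ is the only root of $w\mapsto D^w(\pi)$. It can be located by bisection on the interval $[(H\eta)_0/\nu_0,\ \eta_1]$.

\section{Conclusion}\label{sec:conc}
With state independent availability, constrained restless bandits have threshold policies and are indexable for all correlations from $-3/4$ to $1$. With state dependent availability, both properties are equivalent on this range to the inequality $\nu_1\ge0$. The case $\lambda<0$, $\kappa\ge3/4$ is not settled here. For an arm in that range, Theorem~\ref{thm:index} shows that it suffices to establish the threshold structure.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:basic}}
The right side of \eqref{eq:DP} is a $\beta$-contraction in $V$, is Lipschitz in $r$, and is positively homogeneous in $(r,V)$. This gives continuity and homogeneity. Iterating $V\ge K_0V$ gives $V\ge0$.

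Let $c=\max_i|r_i|/(1-\beta)$, and suppose $f$ is a supremum of affine functions $\alpha$ with $|\alpha_i|\le c$. Then $K_af$ is the supremum of the functions $\sum_MM\alpha_M$, whose coefficients are bounded by $\beta c$. So $K_0f$, $r+K_1f$ and their maximum have the same form as $f$. Such functions are convex and $2c$-Lipschitz. Both properties pass to the limit of value iteration started at $0$. \hfill$\square$

\subsection*{B. Proof of Lemma~\ref{lem:contract}}
Let $\mu=(q,1-q)$. With $i,j$ restricted to the support of $\mu$, the inequality of the means gives
\[
\frac{(vP)_j}{\mu_j}\ \ge\ \prod_i\Big(\frac{v_i}{\mu_i}\Big)^{\mu_ip_{ij}/\mu_j}.
\]
Raising to the power $\mu_j$ and multiplying over $j$ yields $\psi(vP)\ge\psi(v)$. (This is the data processing inequality for relative entropy.) Hence $\kappa_P,\kappa_{P'}\le|\lambda|$. A nonsingular factor $\beta\diag(d_t)$ has coefficient
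\[
\beta\,d_t(0)^{1-q}d_t(1)^q\le\beta\bar d_t,\qquad \bar d_t=(1-q)d_t(0)+q\,d_t(1).
\]
The coefficient $\kappa_M$ is submultiplicative, so \eqref{eq:M} gives $\kappa_M\le(\beta|\lambda|)^\tau\prod_t\bar d_t$. In each slot the numbers $\bar d_t$ sum to one over the possible observations. The products $\prod_t\bar d_t$ are thus probabilities of disjoint records, and $\kappa\le\beta|\lambda|$.

In the odds $\xi=\pi/(1-\pi)$, the map $\Gamma_M$ is
\begin{equation}\label{eq:odds}
\hat\Gamma_M(\xi)=\frac{M_{00}\xi+M_{10}}{M_{01}\xi+M_{11}}.
\end{equation}
It is strictly monotone. It does not increase $d$, because
\[
\left|\frac{\mathrm d\log\hat\Gamma_M}{\mathrm d\log\xi}\right|\le\frac{|\det M|}{M_{00}M_{11}+M_{01}M_{10}}\le1 .
\]

Write $f_M(x)=m(x)f(\Gamma_Mx)$, where $m(x)=(x,1-x)M\one$ is affine and positive. We have $|\Gamma_Mx-\Gamma_My|=|\det M|\,|x-y|/(m(x)m(y))$. Adding a constant to $f$ changes neither side of \eqref{eq:transfer}, so assume $f(\Gamma_Mx_2)=0$. Substitution then gives
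\[
S_{f_M}(x_1,x_2,x_3)=\frac{|\det M|\,\psi(x_2)}{m(x_2)\,\psi(\Gamma_Mx_2)}\;S_f(\Gamma_Mx_1,\Gamma_Mx_2,\Gamma_Mx_3),
\]
which proves \eqref{eq:transfer}. Finally, the points $\Gamma_M(x^\pm)$ lie on opposite sides of $\Gamma_Mx$, within distance $h$. Since $V$ is convex, $[V_M]_h\le\kappa_M[V]_h$. Now sum over $M$. \hfill$\square$

\subsection*{C. Proof of Lemma~\ref{lem:circle}}
If $D\le0$, then $V=K_0V$, so $V=0$ and $D=r$. Conversely, $V=0$ solves \eqref{eq:DP} when $r\le0$. In the same way, $D\ge0$ if and only if $Hr\ge0$, and then $V=(I-\bar M_1)^{-1}r$ and $D=Hr$. The arcs $\mathcal N$ and $\mathcal A$ are disjoint, since $D=0$ forces $r=0$.

If $V$ is affine, then $Q_0$ and $Q_1$ are affine and have an affine maximum. So $D$ does not change sign, and $r\in\mathcal N\cup\mathcal A$.

Suppose $D(0)D(1)\ge0$. Then one action $a$ is optimal at both endpoints, and $V\ge Q_a$ in between. Hence $[V]_\infty\le[Q_a]_\infty\le\kappa[V]_\infty$, and $V$ is affine.

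It follows that $D(0)D(1)<0$ on the two remaining open arcs. By continuity, the signs are constant on each arc. They are determined by $D(1)=-1$ at $r=(-1,0)^\top$ and $D(0)=-1$ at $r=(0,-1)^\top$. Continuity also gives $D(1)=(Hr)_0=0$ where $\mathcal O_+$ meets $\mathcal A$, and $D(0)=(Hr)_1=0$ where $\mathcal O_-$ meets $\mathcal A$. \hfill$\square$

\subsection*{D. Proof of Lemma~\ref{lem:max}}
Put $U=\max\{F,G\}$, $k=\max\{[F]_h,[G]_h\}$ and $\epsilon=q-1/2$. Abbreviate $S_f(x)=S_f(x^-,x,x^+)$. Let $T_{x_1,x_2,x_3}$ be the piecewise linear tent with support $[x_1,x_3]$ and value $1$ at $x_2$, and let $T_x=T_{x^-,x,x^+}$. For convex $f$,
\begin{equation}\label{eq:tent}
S_f(x_1,x_2,x_3)=\psi(x_2)\int T_{x_1,x_2,x_3}\,\mathrm df',
\end{equation}
where $\mathrm df'$ is a positive measure. We have $|x-y|=2\sqrt{x(1-x)y(1-y)}\,\sinh(d(x,y)/2)$ and $\psi(x)=\sqrt{x(1-x)}\,e^{\epsilon t(x)}$. Therefore, for $d(x,y)\le h$,
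\[
\Lambda(x,y):=\frac{\psi(x)T_x(y)}{\psi(y)}=e^{\epsilon(t(x)-t(y))}\chi(d(x,y)),\qquad
\chi(s)=\frac{\sinh((h-s)/2)}{\sinh(h/2)}.
\]
We bound $S_U(x)$ according to the position of $x$. Note that $z_1^+=z_2$.

\emph{Case 1: $x^+\le z_1$, or $x^-\ge z_2$, or $x\in\{z_1,z_2\}$.} Here $U$ agrees with one of $F,G$ at all three points, so $S_U(x)\le k$.

\emph{Case 2: $x<z_1<x^+$, or $x^-<z_2<x$.} Consider the first alternative, and put $y=x^+\in(z_1,z_2)$. Then $U=F$ at $x^-$ and $x$. Also, $U$ lies below its chord over $[z_1,z_2]$, which is the chord of $F$. So
\[
U(y)-F(y)\le\frac{(y-z_1)(z_2-y)}{z_2-z_1}\cdot\frac{S_F(z_1,y,z_2)}{\psi(y)},\qquad S_F(z_1,y,z_2)\le k.
\]
With $s=d(x,z_1)$, it follows that
\[
S_U(x)=S_F(x)+\psi(x)\frac{U(y)-F(y)}{y-x}\le k+k\Lambda(x,z_1)\Lambda(z_1,y)\le k+ke^{|\epsilon|h}\chi(s)\chi(h-s).
\]
The second alternative gives the same bound by reflection. Put $u=e^{h/2}$. Then
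\[
\chi(s)\chi(h-s)=\frac{\cosh(h/2)-\cosh(s-h/2)}{2\sinh^2(h/2)}\le\frac{u}{(1+u)^2},
\]
so $S_U(x)\le k+k\,u^{1+2|\epsilon|}/(1+u)^2\le2k$. If $|\epsilon|\le1/6$, use $1+u=1+\frac u2+\frac u2\ge3(u^2/4)^{1/3}$. It gives $u^{4/3}/(1+u)^2\le4^{2/3}/9<1/3$, and so $S_U(x)\le4k/3$.

\emph{Case 3: $z_1<x<z_2$.} Put $s=d(z_1,x)$, $A=\chi(s)$, $B=\chi(h-s)$ and $\sigma=A^2+B^2$. Convexity of $\sinh$ gives $A+B\le1$, so $\sigma\le1$. We have $T_x(z_1)T_{z_1}(x)=A^2$ and $T_x(z_2)T_{z_2}(x)=B^2$. Comparing values at $x^-,z_1,x,z_2,x^+$ shows that
\[
T_x=T_x(z_1)\,T_{x^-,z_1,z_2}+T_x(z_2)\,T_{z_1,z_2,x^+}+(1-\sigma)\,T_{z_1,x,z_2}.
\]
By \eqref{eq:tent}, every convex $f$ thus has $S_f(x)=L_f+R_f+(1-\sigma)Z_f$, where
\[
L_f=\Lambda(x,z_1)S_f(x^-,z_1,z_2),\quad R_f=\Lambda(x,z_2)S_f(z_1,z_2,x^+),\quad Z_f=S_f(z_1,x,z_2).
\]
Since $T_{x^-,z_1,z_2}\ge T_{z_1}(x)\,T_{z_1,x,z_2}$, we have $L_f\ge A^2Z_f$. Likewise $R_f\ge B^2Z_f$.

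The hypotheses give $L_U=L_F$, $R_U=R_G$ and $0\le Z_U\le\min\{Z_F,Z_G\}$. Hence
\[
k\ge S_F(x)\ge L_U+(1-A^2)Z_U,\qquad k\ge S_G(x)\ge R_U+(1-B^2)Z_U .
\]
Adding these, $L_U+R_U+(2-\sigma)Z_U\le2k$. In particular $S_U(x)\le2k$. Moreover,
\[
L_U+R_U\le k\,\alpha(\epsilon),\qquad \alpha(\epsilon)=\Lambda(x,z_1)+\Lambda(x,z_2)=Ae^{\epsilon s}+Be^{-\epsilon(h-s)}.
\]
Eliminating $Z_U$, we obtain
\begin{equation}\label{eq:mid}
S_U(x)\le\frac{L_U+R_U+2(1-\sigma)k}{2-\sigma}\le k\,\frac{\alpha(\epsilon)+2-2\sigma}{2-\sigma}.
\end{equation}
The function $\alpha$ is convex, and direct substitution gives $\alpha(\pm1/2)=1$. So for $|\epsilon|\le1/6$,
\[
3\alpha(\epsilon)\le2(A+B)+1\le2+(A+B)^2\le2+2\sigma .
\]
Inserting this in \eqref{eq:mid} gives $S_U(x)\le4k/3$. \hfill$\square$

\subsection*{E. Proof of Lemma~\ref{lem:unique}}
Let $r$ and $r'$ switch from $a$ to $b$ at $z$. Convex functions have one-sided derivatives, so there is $(s,s')\neq(0,0)$ for which $U=sV_r+s'V_{r'}$ is differentiable at $z$. On the passive side of $z$ we have $U=K_0U$. On the active side, $U=sr+s'r'+K_1U$. We first show that $U$ is affine.

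For a closed interval $I\subset(0,1)$, let $\Omega(I)$ be the supremum of $|S_U|$ over triples in $I$. Let $\Omega_\delta$ be the supremum of $\Omega(I)$ over intervals of $d$-length at most $\delta$. It is finite because $U$ is Lipschitz. If $U$ is not affine, then $\Omega_\delta>0$ for all $\delta>0$. If $z$ is not interior to $I$, and $c$ is the action used on its side, then \eqref{eq:transfer} gives
\begin{equation}\label{eq:local}
\Omega(I)\le\sum_{M\in\mathcal M_c,\ \det M\ne0}\kappa_M\,\Omega(\Gamma_MI).
\end{equation}

Let $I^\pm_\delta(x)$ be the two intervals of $d$-length $\delta$ with endpoint $x$, and put
\[
\varrho=\sup_{x\in(0,1),\,\pm}\ \limsup_{\delta\downarrow0}\ \Omega(I_\delta^\pm(x))/\Omega_\delta\ \le1 .
\]
For fixed $x$ and small $\delta$, the point $z$ is not interior to $I_\delta^\pm(x)$. The image of this interval under $\Gamma_M$ lies in one of $I^\pm_\delta(\Gamma_Mx)$, with a sign that does not depend on $\delta$. Divide \eqref{eq:local} by $\Omega_\delta$. The terms are bounded by the summable numbers $\kappa_M$, so the reverse Fatou lemma gives $\varrho\le\kappa\varrho$. Since $\kappa<1$, we get $\varrho=0$.

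Put $I_\delta=I_\delta^-(z)\cup I_\delta^+(z)$ and $e_\delta=\max_\pm\Omega(I^\pm_\delta(z))/\min_{I_\delta}\psi$. Then $e_\delta=o(\Omega_\delta)$. Let $z<x<x'$ lie in $I_\delta$. Letting $y\downarrow z$ in the triple $(z,y,x)$ shows that the chord slope of $U$ over $[z,x]$ is within $e_\delta$ of $U'(z)$. The triple $(z,x,x')$ then shows that the slope over $[x,x']$ is within $2e_\delta$ of $U'(z)$. The same holds on the left, and slopes across $z$ are averages of one-sided slopes. Therefore
\[
\Omega(I_\delta)\le4e_\delta=o(\Omega_\delta).
\]
An interval of $d$-length at most $\delta$ either lies in $I_\delta$ or satisfies \eqref{eq:local}. Thus $\Omega_\delta\le\max\{\kappa,o(1)\}\,\Omega_\delta$, which is impossible for small $\delta$.

So $U$ is affine. The affine function $U-K_0U$ vanishes on an interval, hence everywhere. This gives $U=0$, and then $sr+s'r'=0$. The function $V_r$ is nonnegative and not identically zero, since otherwise $r$ would vanish on the active side. The same is true of $V_{r'}$. Hence $s$ and $s'$ are nonzero and have opposite signs. \hfill$\square$

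\subsection*{F. Proof of Lemma~\ref{lem:exist}}
As $\lambda\ge0$, all the matrices \eqref{eq:M} have nonnegative determinant. Apart from this, we use only that they are nonnegative and that $\bar M_a,\bar M_b$ have row sums at most $\beta$. These properties survive an exchange of the two state labels. Write $\hat f(\xi)=f(\xi,1)$, and let $\zeta=z/(1-z)$.

\emph{Step 1: A formula for derivatives.}
Let $\mathcal F$ be the class of nondecreasing maps $F:(0,\infty)\to(0,\infty)$ for which $F(\xi)/\xi$ is nonincreasing. It is closed under composition. If $\det M>0$, then $M_{00},M_{11}>0$ and the map \eqref{eq:odds} belongs to $\mathcal F$.

Let $\Upsilon$ be uniform on $(0,M_{00}/M_{01})$, with $\Upsilon=\infty$ if $M_{01}=0$. Let $\hat f$ be Lipschitz on $[0,\infty)$, and write $y=\hat\Gamma_M(\xi)$. For almost every $\xi$,
\[
\frac{\mathrm d}{\mathrm d\xi}f((\xi,1)M)=M_{01}\hat f(y)+(M_{00}-M_{01}y)\hat f'(y)
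=M_{01}\hat f(0)+M_{00}\,\mathbb E\hat f'(\min\{y,\Upsilon\}).
\]
For $c\in\{a,b\}$, let $K_c^\circ$ be the part of $K_c$ that comes from nonsingular matrices, so that $K_cf-K_c^\circ f$ is affine. Sum the last identity over these matrices, whose terms have summable Lipschitz constants. We get
\begin{equation}\label{eq:der}
\big(\widehat{K_c^\circ f}\big)'=\hat f(0)\sum_M M_{01}+G_c\hat f'\quad\text{a.e.},\qquad G_cg(\xi)=\gamma_c\,\mathbb E\,g(F_c(\xi)).
\end{equation}
Here $\gamma_c=\sum_MM_{00}\le\beta$, and $F_c=\min\{\hat\Gamma_M,\Upsilon\}\in\mathcal F$, with $M$ drawn with probability $M_{00}/\gamma_c$. If $\gamma_c=0$, let $F_c$ be the identity. The operator $G_c$ preserves equality almost everywhere.

\emph{Step 2: A comparison of action words.}
Fix sequences $A_1,A_2,\dots$ and $B_1,B_2,\dots$ in $\mathcal F$. A word in the letters $a,b$ moves a point of $(0,\infty)$. Each $a$ applies the first unused $A_i$, and each $b$ applies the first unused $B_j$.

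Starting from $\xi$, let $\omega(\xi)$ be the infinite word that chooses $a$ when the current point is at most $\zeta$, and $b$ otherwise. Let $\omega^k(\xi)$ begin with $b^k$ and then follow the same rule. A word written after a prefix uses the maps that the prefix left unused. Write $\omega\preceq_n\omega'$ if, for every $l\le n$, the first $l$ letters of $\omega$ contain no more $b$'s than those of $\omega'$.

Put $\xi_0=\xi$ and $\xi_l=B_l(\xi_{l-1})$. Call $k$ a \emph{low point} for $\xi$ if $\xi_k=\min_{0\le l\le k}\xi_l$. We claim that, for all $n$ and all sequences of maps,
\begin{enumerate}
\item[(i)] $\omega(\xi)\preceq_n\omega(\xi')$ if $\xi\le\xi'$;
\item[(ii)] $\omega(\xi)\preceq_n\omega^k(\xi)$ if $k$ is a low point for $\xi$.
\end{enumerate}
Both are trivial for $n=0$. Assume them for $n-1$.

We first prove (ii), where we may take $k\ge1$. If $\xi>\zeta$, both words start with $b$, and (ii) for $n-1$ applies. Let $\xi\le\zeta$, and let $m\ge1$ be the length of the initial run of $a$'s in $\omega(\xi)$. There is nothing to prove if $m=\infty$. Otherwise put $A=A_m\circ\dots\circ A_1$ and $B=B_k\circ\dots\circ B_1$. Then $B\xi\le\xi<A\xi$. Since $A,B\in\mathcal F$,
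\[
BA\xi\ \le\ \frac{(A\xi)(B\xi)}{\xi}\ \le\ AB\xi .
\]
Also, $k$ is a low point for $\xi'=A\xi$. Indeed, $\xi_l'\ge\xi_l$ for all $l$, so $\xi_l'/\xi_l$ is nonincreasing in $l$, and $\xi_k'/\xi_l'\le\xi_k/\xi_l\le1$ for $l\le k$. The induction hypothesis now gives
\[
\omega(\xi)=a^m\omega(A\xi)\ \preceq_n\ a^mb^k\omega(BA\xi)\ \preceq_n\ b^ka^m\omega(AB\xi)=\omega^k(\xi).
\]
The last equality holds because the run of $a$'s from $B\xi\le\xi$ has length at least $m$, by monotonicity.

For (i), points on the same side of $\zeta$ have the same first letter, and induction applies. If $\xi\le\zeta<\xi'$, the same argument gives $\omega(\xi)\preceq_n\omega(\zeta)$ and $\omega^1(\zeta)\preceq_n\omega(\xi')$. Either $\omega^1(\zeta)$ consists only of $b$'s, or it equals $\omega^k(\zeta)$ for the first $k\ge1$ with $\zeta_k\le\zeta$. This $k$ is a low point. In both cases $\omega(\zeta)\preceq_n\omega^1(\zeta)$, which completes the induction.

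Now let the $A_i$ and $B_j$ be independent copies of $F_a$ and $F_b$. Give a word the score $\sum_j\gamma_b^{\,j-1}\gamma_a^{\,n_j}$. The sum runs over its $b$'s, $n_j$ is the number of $a$'s before the $j$th of them, and $0^0=1$. The score is monotone in the order of words. Let $J(\xi)$ be the expected score of $\omega(\xi)$. It is bounded and nonnegative, and it is nondecreasing by (i). Conditioning on the first map gives
\begin{equation}\label{eq:J}
J=G_aJ\ \text{ on }(0,\zeta],\qquad J=1+G_bJ\ \text{ on }(\zeta,\infty).
\end{equation}
No function that is constant almost everywhere solves \eqref{eq:J}.

\emph{Step 3: A candidate value function.}
Define $U$ by $\hat U(\xi)=\int_0^\xi J$. It is convex, is not affine, and extends continuously to $\pi=1$ with value $J(\infty)$. By \eqref{eq:der} and \eqref{eq:J}, there are affine functions $\ell_a,\ell_b$ such that
\begin{equation}\label{eq:fit}
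U=U_a\ \text{ on }[0,z],\qquad U=U_b\ \text{ on }[z,1],\qquad U_c:=\ell_c+K_cU .
\end{equation}

We check that $U$ is Lipschitz on $[0,1]$. The function $\phi(v)=J(\infty)v_0-U(v)$ is nonnegative, concave and homogeneous. It is therefore superadditive and nondecreasing in each coordinate. It vanishes on both axes and is $J(\infty)$-Lipschitz in $v_0$. By concavity in $v_1$,
\[
\phi((\xi,1)M)-\phi((\xi,0)M)\le J(\infty)M_{10}+\phi(\xi M_{00},M_{11}).
\]
Since $\phi-K_b\phi$ is affine on $[z,1]$, there is a constant $C_1$ such that, for $\xi\ge\zeta$,
\[
\phi(\xi,1)=\phi(\xi,1)-\phi(\xi,0)\le C_1+\sum_{M\in\mathcal M_b}\phi(\xi M_{00},M_{11})\le C_1+\beta\phi(\xi,1).
\]
So $\phi(\xi,1)$ is bounded. Hence $0\le\phi(\pi)\le C_2\min\{\pi,1-\pi\}$ for some $C_2$, and a concave function with this bound is Lipschitz.

\emph{Step 4: The candidate is optimal.}
We show that \emph{any} convex, nonaffine, Lipschitz solution $U$ of \eqref{eq:fit} has $U_a>U_b$ on $(0,z)$. Exchanging the state labels and the roles of $a$ and $b$ then gives $U_a<U_b$ on $(z,1)$.

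The function $g=\hat U'$ is bounded. By \eqref{eq:der}, $\hat U_c'=k_c+G_cg$ almost everywhere, for constants $k_a,k_b$. So $g=k_a+G_ag$ below $\zeta$, and $g=k_b+G_bg$ above $\zeta$. This system is a contraction in $L^\infty$. By \eqref{eq:J}, its unique solution is
\[
g=k+k'J,\qquad k=\frac{k_a}{1-\gamma_a},\quad k'=k_b-(1-\gamma_b)k .
\]
As $U$ is convex and not affine, $k'>0$. Since $\hat U_a(\zeta)=\hat U_b(\zeta)$, integration gives $\hat U_a-\hat U_b=k'\Phi$ on $(0,\zeta]$, where
\[
\Phi(\xi)=\int_\xi^\infty(1+G_bJ-J).
\]
The function $\Phi$ is continuous and vanishes on $[\zeta,\infty)$.

Suppose $\Phi(y_0)\le0$ for some $y_0\in(0,\zeta)$. Then $\Phi$ attains its minimum over $[y_0,\infty)$ at some $y<\zeta$. Let $\tilde J(\xi)$ be the expected score of the word that uses $b$ until the point is at most $y$, and follows the threshold rule afterwards. If this switch ever occurs, it occurs at a low point. So $\Delta=\tilde J-J\ge0$ by (ii).

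Clearly $\Delta=0$ on $(0,y]$. On $(y,\zeta]$ the two words start with different letters, so the first terms of their scores give $\Delta\ge1-\gamma_a>0$. On $(y,\infty)$ we have $\tilde J=1+G_b\tilde J$, and thus $\Delta-G_b\Delta=-\Phi'$ almost everywhere.

Define $f\ge0$ by $\hat f(\xi)=\int_0^\xi\Delta$, so that $\hat f=0$ on $[0,y]$. By \eqref{eq:der}, for $\xi\ge y$,
\[
\hat f(\xi)-\widehat{K_b^\circ f}(\xi)=-\widehat{K_b^\circ f}(y)+\Phi(y)-\Phi(\xi)\le0 .
\]
The left side is also nonpositive for $\xi\le y$. Hence the finite number $\sup_\xi\hat f(\xi)/(1+\xi)$ is at most $\beta$ times itself, and $f=0$. This contradicts $\Delta>0$ on $(y,\zeta]$. Therefore $\Phi>0$ on $(0,\zeta)$, as required.

\emph{Step 5: The reward vector.}
By Step 4 and continuity, the function of Step 3 satisfies $U=\max\{\ell_0+K_0U,\ \ell_1+K_1U\}$. Put $u=(I-\bar M_0)^{-1}\ell_0$ and $r=\ell_1-(I-\bar M_1)u$. Then $V=U-u$ solves \eqref{eq:DP}, with $Q_c=U_c-u$ for both actions. This $r$ has all the stated properties. \hfill$\square$

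\end{document}
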